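# JointSpec: Near-Minimax Joint Adaptation of Speculative Decoding Hyperparameters under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of self-speculative decoding depends on several hyperparameters. Huang et al. (2026) showed that diminishing returns and an affine time cost make throughput single-peaked in one of them. They left open what can be guaranteed when several are adapted together. We answer this question for stationary rounds.

We distinguish $d\ge1$ *drafter parameters*, such as the numbers of retained layers and tokens, from $p\ge0$ *budget parameters*, such as the draft length, for which a round also reveals the outcome of every smaller budget. Let $d+p\ge2$. Suppose that, in each parameter separately, the mean accepted length is nondecreasing and concave, and the known cost is nondecreasing and affine.

Alternating updates can then lose a throughput factor linear in the maximum draft depth $L$. For $N$ output tokens and sufficiently fine parameter grids, the minimax wall-time regret, as a fraction of the optimal latency, is $(L/N)^{1/(D+2)}$ up to logarithmic factors and constants depending on $(d,p)$. Here $D=d-1$ if $p=0$, and $D=\max\{d/2,\ d+1-2/p\}$ if $p\ge1$. Our algorithm, JointSpec, attains the upper bound on every grid.

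## 1 Introduction

Self-speculative decoding drafts with a reduced copy of the target model. Its user must decide how many layers and context tokens to keep, how far to draft, and often how large a draft tree to verify. The best choices depend on the prompt and on one another.

Huang et al. (2026) treat one such choice as a single-peak bandit, and their algorithm SP²ec has logarithmic instance-dependent wall-time regret. In their Appendix B, they propose alternating between the layer-skip ratio and the draft length, and then including further hyperparameters. They leave the global guarantees of this approach open. We therefore ask: *If every hyperparameter separately has diminishing returns and affine cost, how much wall time does it take to learn the best joint configuration?*

The answer depends on what a round reveals. Running one drafter does not show what another would have produced, whereas verifying a long draft shows what every shorter draft would have achieved. With $d\ge1$ parameters of the first kind, $p$ of the second, and $d+p\ge2$, define

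$$
D=\begin{cases}d-1,&p=0,\\ \max\{d/2,\ d+1-2/p\},&p\ge1.\end{cases}\tag{1}
$$

Under the stationary model of Section 3, we make three contributions.

- **Alternating updates can fail badly.** Even with exact knowledge of the throughput, they can stop a factor $(L+1)/4$ from the optimum (Proposition 3.5).
- **A global guarantee is possible.** JointSpec has relative wall-time regret $\tilde O((L/N)^{1/(D+2)})$, with polylogarithmic dependence on the number of levels per parameter. It needs neither smoothness nor joint concavity (Theorem 4.2).
- **The exponent is optimal.** A matching lower bound holds for every such $(d,p)$ when $N/L$ is large and the grids are sufficiently fine (Theorem 5.1). For one drafter parameter and the draft length, it holds even with i.i.d. token acceptance, for $N$ up to order $L^6$ (Proposition 5.2).

The resulting exponents of $N$ in the regret are $(D+1)/(D+2)$:

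| | $p=0$ | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | not treated | $3/5$ | $2/3$ | $7/10$ | $3/4$ |
| $d=2$ | $2/3$ | $2/3$ | $3/4$ | $10/13$ | $4/5$ |
| $d=3$ | $3/4$ | $3/4$ | $4/5$ | $13/16$ | $5/6$ |

Thus the $\sqrt N$ rate familiar from convex bandits is already unattainable with two parameters. On the other hand, for $d\ge2$ the first budget parameter does not change the exponent, and $D<d+1$ however many budget parameters there are.

**Related Works.** BanditSpec (Hou et al., 2025) treats configurations as unrelated arms, so its bounds grow with their number. H. Liu et al. (2026) evaluate every drafter on the verified text. Sun et al. (2026) give regret bounds for the draft length alone. SPIRIT (C. Liu et al., 2026) tunes the skip ratio and the skip pattern in successive stages, with empirical validation.

Generic Lipschitz discretization (Kleinberg et al., 2008) corresponds to $D=d+p$. Discretizing all but one parameter and running a convex bandit algorithm (Agarwal et al., 2011) on the last corresponds to $D=d+p-1$. The value in (1) is strictly smaller whenever $p\ge1$.

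The closest rate we know is the $T^{3/5}$ regret of Chen et al. (2024) for joint pricing and inventory control. That problem has one price and one censored quantity, and their analysis uses additive noise and smoothness. Appendix A credits the techniques we build on.

## 2 Preliminaries

**Speculative decoding** (Leviathan et al., 2023) proceeds in rounds. A drafter proposes a chain or tree of depth at most $L\ge1$, and the target model verifies it in one pass. The round emits the accepted tokens and one further token, so it yields between $1$ and $L+1$ tokens.

**Notation.** A function is *separately concave* if it is concave in each coordinate with the others fixed. It is *multi-affine* if it is affine in each coordinate. Vector inequalities and the product $\sigma\circ z$ are coordinatewise. Put $n=d+p$. Constants $C$, and the factors hidden by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $(d,p)$. The symbol $\tilde O$ hides a factor $C(\ln NK)^C$, with $K$ defined below.

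## 3 Formulation of Joint Adaptation

Parameter $i$ has levels $\{0,\dots,K_i\}$, and $K=\max_iK_i\ge1$. A configuration $z=(x,u)$ consists of $d$ drafter parameters $x$ and $p$ budget parameters $u$.

**Assumption 3.1 (Stationary nested outcomes).** Each $x$ has an unknown law $P_x$ on nondecreasing functions $Y$ from budget vectors to $\{1,\dots,L+1\}$. A round at $(x,u)$ draws a fresh $Y\sim P_x$, emits $Y(u)$ tokens, and reveals $Y(u')$ for all $u'\le u$.

For a chain draft, $Y(u)=1+\min\{A,u\}$, where $A$ is the number of tokens before the first rejection. Nested draft trees under greedy verification give the same kind of feedback: the accepted path in a smaller tree is an initial part of the accepted path in a larger one. When $p=0$, the model is an ordinary stochastic bandit.

### 3.1 Diminishing Returns and Affine Time Cost

We impose the two structural conditions of Huang et al. (2026) on each parameter.

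**Assumption 3.2 (Diminishing returns).** The mean $\mu(x,u)=\mathbb E_{P_x}Y(u)$ is nondecreasing and separately concave.

**Assumption 3.3 (Affine cost).** The time $c(z)$ of a round is known, positive, nondecreasing and multi-affine.

Multi-affine costs include products such as draft length × retained layers × retained tokens. Write $\nu=\mu/c$ for the throughput and $\nu^*=\max_z\nu(z)$. By Lemma 3.5 of Huang et al. (2026), $\nu$ is single-peaked along every coordinate line.

### 3.2 Wall-Time Regret

Fix a known output length $N\ge L+1$. Decoding ends at the first round $\tau$ by which at least $N$ tokens have been emitted. Let $\mathrm{WT}^*$ be the least expected wall time of an algorithm that knows the instance. Define

$$
\mathrm{WTReg}=\mathbb E\sum_{t\le\tau}c(z_t)-\mathrm{WT}^*,\qquad r(z)=c(z)-\frac{\mu(z)}{\nu^*}\ge0 .
$$

**Lemma 3.4.** We have $N/\nu^*\le \mathrm{WT}^*\le (N+L)/\nu^*$ and

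$$
\Big|\mathrm{WTReg}-\mathbb E\sum_{t\le\tau}r(z_t)\Big|\le L/\nu^* .
$$

*Proof.* Since $\tau\le N$, optional stopping shows that $\mathbb E\sum_{t\le\tau}\mu(z_t)$ equals the expected number of emitted tokens, which lies in $[N,N+L]$. Sum $c=r+\mu/\nu^*$ over the rounds, and note that $r=0$ at a maximizer of $\nu$. ∎

### 3.3 Alternating Updates

**Proposition 3.5.** For every $L\ge2$ there is a noiseless chain-draft instance with $d=p=1$, satisfying Assumptions 3.1–3.3, with the following property. Some configuration is the unique maximizer of $\nu$ on both of its coordinate lines, yet has throughput below $4\nu^*/(L+1)$.

*Proof.* For $x,u\in\{0,\dots,L\}$, take $Y(u)=1+\min\{x,u\}$ and $c=1+u(1+x)/(L(L+1))$. Then $1<\nu(1,1)<2$. Lowering either coordinate gives $\nu\le1$, and raising either one increases only the cost. However, $\nu(L,L)=(L+1)/2$. ∎

## 4 The JointSpec Algorithm

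JointSpec first finds the scale $\theta$ of the optimal throughput. It then eliminates configurations at increasing accuracy. Let $c_0=\min_zc(z)$ and $\mathcal A_\theta=\{z:\theta c(z)\le8(L+1)\}$.

> **Algorithm 1: JointSpec**
>
> 1. Set $\theta=(L+1)/c_0$.
> 2. Compute $\hat\nu=\mathrm{Estimate}(\mathcal A_\theta,\theta,1/8)$. If $\max\hat\nu\le3\theta/8$ and $\theta\ge2/c_0$, halve $\theta$ and repeat this line.
> 3. Set $\mathcal A=\mathcal A_\theta$ and $\varepsilon=1/16$.
> 4. Compute $\hat\nu=\mathrm{Estimate}(\mathcal A,\theta,\varepsilon)$. Keep in $\mathcal A$ only those $z$ with $\hat\nu(z)\ge\max\hat\nu-\varepsilon\theta$.
> 5. If $16\varepsilon>(L/N)^{1/(D+2)}$, halve $\varepsilon$ and return to line 4. Otherwise play any member of $\mathcal A$ from now on.
>
> The algorithm stops as soon as $N$ tokens have been emitted.

The main work is the subroutine Estimate, specified in Appendix B.1. It uses two kinds of rounds. *Probes* play members of $\mathcal A$. *Surveys* play a large budget that may lie outside $\mathcal A$.

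**Proposition 4.1.** Let Assumptions 3.1–3.3 hold, with $d\ge1$ and $d+p\ge2$. Let $\theta\ge\nu^*$, $1/(32N)\le\varepsilon\le1/8$ and $\emptyset\ne\mathcal A\subseteq\mathcal A_\theta$. If run to completion, Estimate returns, with probability at least $1-N^{-3}$, a function satisfying $\nu-\varepsilon\theta\le\hat\nu\le\nu$ on $\mathcal A$.

It always spends time $\tilde O(L\varepsilon^{-D-2}/\theta)$ on probes and $\tilde O(L\varepsilon^{-D-1}/\theta)$ on surveys. Each of its rounds costs at most $CL/\theta$.

The difficulty is that $\mathcal A$ is arbitrary and need not contain a grid on which to interpolate. We address this in three ways.

1. We compute the smallest separately concave function lying above the lower confidence bounds at a random sample from $\mathcal A$. On a cube where this envelope is nearly multi-affine, one further measurement can certify the whole cube.
2. We process budgets from coarse to fine. Nested outcomes make the fine increments cheap to measure, and our certificates barely amplify the error inherited from coarser levels.
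3. For $p\ge2$, many surviving budgets may be incomparable. One suboptimal survey measures all of them. Balancing surveys against probes produces the term $2/p$.

**Theorem 4.2.** Let $d\ge1$, $d+p\ge2$ and $N\ge L+1$. Under Assumptions 3.1–3.3, JointSpec satisfies

$$
\mathrm{WTReg}\le C(\ln NK)^C\,\frac N{\nu^*}\Big(\frac LN\Big)^{1/(D+2)} .
$$

The proof is in Appendix B.2. The ratio of JointSpec's speedup to the optimal speedup is $\mathrm{WT}^*/(\mathrm{WT}^*+\mathrm{WTReg})$. By Lemma 3.4, this is at least $1-\tilde O((L/N)^{1/(D+2)})$.

## 5 Lower Bounds

**Theorem 5.1.** Let $d\ge1$ and $d+p\ge2$. There is a constant $C$ with the following property. If $N\ge CL$ and every $K_i\ge C(N/L)^{1/(D+2)}$, then for every algorithm there is an instance satisfying Assumptions 3.1–3.3 on which

$$
\mathrm{WTReg}\ge\frac1C\,\frac N{\nu^*}\Big(\frac LN\Big)^{1/(D+2)} .
$$

The pair of parameters proposed by Huang et al. (2026) is hard even in the standard acceptance model.

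**Proposition 5.2.** Let $d=p=1$, with draft length $u\in\{0,\dots,L\}$. Suppose that $CL\le N\le L^6/C$ and $K_1\ge C(N/L)^{1/5}$, for a large absolute constant $C$. Then the conclusion of Theorem 5.1 holds, with $D=1/2$, on instances where drafter $x$ has each token accepted independently with probability $\alpha(x)$.

Both results are proved in Appendices B.3 and B.4. The hard instances have a ridge of nearly optimal configurations that runs across the coordinate directions. A small improvement is hidden somewhere on the ridge.

## 6 Conclusion

Coordinatewise diminishing returns do not make alternating updates globally reliable. They do allow global learning, and on fine grids the exponent (1) gives its price in wall time up to logarithmic factors.

**Limitations and Further Applications.** We assume stationary rounds and do not charge for the controller's computation. The constants and logarithmic factors are not optimized, and we make no empirical claim. The lower bounds need fine grids: on a fixed grid, unstructured bandit rates eventually take over. For $p\ge2$, the hard instances use the full freedom of Assumption 3.1, so particular tree families may be easier. The upper bound uses no property of language models beyond our assumptions, and applies to other throughput problems with nested feedback.

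## Appendix A Related Work

**Unimodal optimization.** Unimodal bandits on graphs (Combes and Proutiere, 2014) require an improving path from every arm to the optimum. Proposition 3.5 shows that this fails on the parameter grid. Demaine and Langerman (2005) study noiseless search in matrices with unimodal rows and columns.

**Learning under shape constraints.** Simchowitz et al. (2018) learn a univariate convex function in the uniform norm by adaptive secant approximation, with queries allowed anywhere. Lemma B.2 is a multivariate argument of that type. Taking the smallest consistent function adapts the closure algorithm of Helmbold et al. (1990). Repeatedly sampling unresolved points and inferring the rest follows Kane et al. (2017), and we analyze it by an Occam bound (Blumer et al., 1987).

**Chaining.** Measuring coarse-to-fine increments with decreasing effort is the multilevel principle of Giles (2008). Cesa-Bianchi et al. (2017) use chaining with one-sided feedback in online learning.

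## Appendix B Proofs of Main Results

### B.1 The Subroutine and Proof of Proposition 4.1

If $p=0$, add a budget parameter with a single level. This leaves $D$ unchanged, since $d\ge2$. We therefore assume $p\ge1$.

Let $J$ be the least integer with $3^n(6e^d+p)2^{-J}\le\varepsilon$. Put

$$
k=J+1,\qquad \eta=2^{-J}/k,\qquad \iota=C\ln(NK).
$$

Let $\delta_*$ be the largest power of two not exceeding $\eta/(2^dd(2k+1))$.

Let $\mathcal F$ be the class of separately concave functions $[0,3]^d\to[0,1]$. A *cube* is a half-open dyadic subcube of $[1,2)^d$. For a cube $Q$, let $Q^+$ be the concentric closed cube with $2k+1$ times its side. The next two lemmas are proved in Appendix C.

**Lemma B.1 (Harnack-type inequality).** If $g\ge0$ is separately concave on $Q^+$, then $g(y)\le(1+1/k)^dg(y')$ for all $y,y'\in Q$.

**Lemma B.2 (Partition).** For every $g\in\mathcal F$ there is a partition of $[1,2)^d$ into cubes $Q$ of side at least $\delta_*$, with $Q^+\subseteq[1/2,5/2]^d$, such that:

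1. The multi-affine interpolant $b_Q$ of $g$ at the corners of $Q^+$ satisfies $b_Q\le g\le b_Q+\eta$ on $Q^+$.
2. There are $\tilde O(\eta^{-\max\{d/2,\,d-1\}})$ cubes.
3. For each dyadic $\delta\in[\delta_*,1]$, there are $\tilde O(\delta\eta^{-d})$ cubes of side less than $\delta$.

**Step 1: Normalization.** Extend $\mu$, $c$ and $Y$ to nonnegative real arguments as follows. Clamp coordinate $i$ at $K_i$, round the coordinates independently and without bias to adjacent integers, and take the expectation. Monotonicity is preserved, and $\mu$ and $c$ remain separately concave. Since they are nonnegative,

$$
\mu(\lambda z)\le\lambda^n\mu(z),\qquad c(\lambda z)\le\lambda^nc(z)\qquad(\lambda\ge1).\tag{2}
$$

Divide the configurations into $\tilde O(1)$ boxes indexed by $\sigma\in\{0,1,2,4,\dots\}^n$. In box $\sigma$, we have $z_i=0$ if $\sigma_i=0$, and $\sigma_i\le z_i<2\sigma_i$ otherwise. Estimate treats each box that meets $\mathcal A$ separately.

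Fix such a box. Write $z=\sigma\circ(y,v)$ with $(y,v)\in[1,2)^d\times[1,2)^p$, using the coordinate $1$ wherever $\sigma_i=0$. Set

$$
m=3^n\theta c(\sigma),\qquad f_a(y)=\mu(\sigma\circ(y,a))/m .
$$

By (2) and $\mu(\sigma)\le\theta c(\sigma)$, we have $0\le f_a(y)\le1$ for $(y,a)\in[0,3]^n$. Thus $f_a\in\mathcal F$. Monotonicity and concavity in each $a_i$ also give

$$
0\le f_a-f_{a'}\le\|a-a'\|_1\qquad\text{for } a'\le a \text{ in }[1,2]^p.\tag{3}
$$

**Step 2: Measurements.** At level $j\in\{0,\dots,J\}$, let $w=2^{-j}$. A *node* is a point $a\in(w\mathbb Z)^p\cap[1,2)^p$. Its set $A$ consists of those $y$ for which some member $(y,v)$ of $\mathcal A$ in the box has $v\in a+[0,w)^p$. Nodes with empty $A$ are ignored.

The parent $a'$ of $a$ is obtained by rounding down to multiples of $2w$, and its set contains $A$. Write $f=f_a$ and $f'=f_{a'}$. At level $0$, take $f'$ and the parent's value of $Y$ to be zero. In all cases $0\le f-f'\le pw$.

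To measure $(f-f')(y)$, take the difference between the values of $Y$ at the budgets represented by $a$ and $a'$, and divide it by $m$. Average this over

$$
\lceil 3p(L+1)w\iota/(m\eta^2)\rceil
$$

rounds. The rounds are played in one of two ways.

- A *probe* at $y\in A$ plays a member $(y,v)$ of $\mathcal A$ with $v\ge a$.
- A *survey* at any $y\in[1,2)^d$ plays $\sigma\circ(y,2,\dots,2)$, clamped and freshly rounded in each round. It measures the increments of all nodes of the level at once.

Assumption 3.1 makes these differences observable. Each sample lies in $[0,(L+1)/m]$ and has mean at most $pw$, so its variance is at most $pw(L+1)/m$. Since $\eta\le w$, Lemma D.1 shows that the error exceeds $\eta$ with probability at most $2e^{-\iota}$.

Every round costs at most $2^nc(\sigma)\le CL/\theta$. As $w/\eta^2\ge1$, one measurement takes time

$$
\tilde O\big(Lw/(\theta\eta^2)\big).\tag{4}
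$$

If $p=1$, no surveys are made. If $p\ge2$, level $j$ begins by surveying every point of $(\delta\mathbb Z)^d\cap[1,2)^d$, where

$$
\delta=\max\{\delta_*,\,2^{-\lceil jp/2\rceil}\}.\tag{5}
$$

In Steps 3 and 4, we analyze the run in which each measurement is clipped to within $\eta$ of its mean. Step 5 removes this modification.

**Step 3: Certificates.** A *certificate of width $W$* for a node is a list of pairs $(Q,b)$ such that the cubes cover $A$, each $b$ is multi-affine, and $b\le f\le b+W$ on $Q$. Its value at $y$ is taken from the first cube containing $y$. The parent of the level-$0$ node is given the certificate $([1,2)^d,0)$, of width $0$.

Suppose the parent has a certificate $b'$ of width $W$. On the union of its cubes, define

$$
\varphi=b'+f-f',\qquad\text{so that}\qquad \varphi\le f\le\varphi+W .
$$

A measurement at $y$ gives a value $\hat\varphi(y)$ within $\eta$ of $\varphi(y)$. Let $S$ be the set of points in this union that were surveyed at the current level.

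Start with $U=A$. Repeat the following *sweep* until $U$ is empty, at most $R=\lceil4(\iota+\ln|A|)\rceil=\tilde O(1)$ times. The sample size $M$ is fixed in Step 4.

1. Probe $M$ independent uniform points of $U$.
2. Let $g$ be the pointwise infimum of all members of $\mathcal F$ that are at least $\hat\varphi-\eta$ at these points and on $S$. Form the partition of Lemma B.2 for $g$.
3. Accept every cube that contains a point of $S$. Call the other cubes that meet $U$ *pending*.
4. In each pending cube $Q$, probe a uniform point $y\in Q\cap U$. Accept $Q$ if $\hat\varphi(y)\le b_Q(y)+5\eta$.
5. Add the accepted pairs $(Q,b_Q)$ to the certificate, and remove their cubes from $U$.

The function $f$ belongs to the family in item 2, and $\mathcal F$ is closed under infima. Hence $g\in\mathcal F$ and $g\le f$. At each point used in item 2, the cube $Q$ containing it satisfies

$$
\varphi\le g+2\eta\le b_Q+3\eta .\tag{6}
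$$

Every accepted cube therefore contains a point where $\varphi\le b_Q+6\eta$, and at that point $f-b_Q\le W+6\eta$. The function $f-b_Q$ is separately concave on $Q^+$. It is nonnegative there because $f\ge g\ge b_Q$. Lemma B.1 gives

$$
0\le f-b_Q\le(1+1/k)^d(W+6\eta)\quad\text{on }Q.\tag{7}
$$

**Step 4: The sweeps cover $A$.** We first bound the number of pending cubes by a deterministic integer $n_0$. If $p=1$, Lemma B.2 gives $n_0=\tilde O(\eta^{-D})$.

Let $p\ge2$. Take a pending cube $Q$, a point $y\in Q\cap U$, and a cube $Q'\ni y$ of the parent's certificate. If both cubes had side at least $\delta$, the lower corner of the cube of side $\delta$ containing $y$ would lie in $S\cap Q$. This is impossible, since $Q$ is pending.

So either $Q$ has side less than $\delta$, or it contains a parent cube of side less than $\delta$. The parent's cubes come from $\tilde O(1)$ partitions, and the pending cubes are disjoint. Lemma B.2 thus allows

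$$
n_0=\tilde O(\delta\eta^{-d}),\qquad\text{with } n_0=0\text{ if }\delta=\delta_* .\tag{8}
$$

If $n_0=0$, take $M=0$. One sweep then covers $A$ without any probe.

Otherwise, round the corner values of $b_Q$ on $Q^+$ up to multiples of $\eta$. This gives a multi-affine $\tilde b_Q$ with $b_Q\le\tilde b_Q\le b_Q+\eta$. Define

$$
E=\bigcup_{Q\text{ pending}}\{y\in Q\cap U:\varphi(y)>\tilde b_Q(y)+3\eta\}.
$$

The set $E$ is determined by a list of at most $n_0$ cubes with rounded corner values. It therefore belongs to a family, fixed before the sweep, of at most $H=(C\delta_*^{-d}\eta^{-2^d})^{n_0}$ subsets of $U$.

Take $M=\lceil\log_22H\rceil=\tilde O(n_0)$. With probability at least $1/2$, the sample hits every member of this family that has more than $|U|/2$ points. By (6), the sample misses $E$. Hence $|E|\le|U|/2$ with probability at least $1/2$.

A test point outside $E$ has $\hat\varphi\le b_Q+5\eta$, so its cube is accepted. Given the partition, the expected number of points left in $U$ is therefore at most

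$$
\sum_{Q\text{ pending}}|Q\cap U|\cdot\frac{|Q\cap E|}{|Q\cap U|}=|E| .
$$

Each sweep thus multiplies the expected size of $U$ by at most $3/4$. After $R$ sweeps, $U$ is empty except with probability $e^{-\iota}$. The node uses $\tilde O(n_0)$ probes.

**Step 5: Accuracy and time.** The numbers of nodes and measured values are polynomial in $N$ and $\ln K$. Take the constant in $\iota$ large. Then, with probability at least $1-N^{-3}$, no clipping occurs and every node is covered. If the actual run meets an empty family in item 2, or fails to cover a node, Estimate returns $\hat\nu\equiv0$.

By (7), the certificates at level $J$ have width at most

$$
6k\eta(1+1/k)^{dk}\le6e^d2^{-J}.
$$

For $z\in\mathcal A$, output $\hat\nu(z)=m\,b(y)/c(z)$, where $b$ is the certificate of its level-$J$ node. By (3) and $c(z)\ge c(\sigma)$,

$$
0\le\nu(z)-\hat\nu(z)\le3^n\theta(6e^d+p)2^{-J}\le\varepsilon\theta .
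$$

The bounds on $n_0$ do not depend on the accuracy of the measurements, so the following time bounds always hold. Level $j$ has at most $w^{-p}$ nodes. Both $1/\eta$ and $1/\delta_*$ are $\tilde O(1/\varepsilon)$.

If $p=1$, then by (4) the probes of one level take time

$$
\tilde O\big(w^{-1}\cdot\eta^{-D}\cdot Lw/(\theta\eta^2)\big)=\tilde O(L\varepsilon^{-D-2}/\theta).
$$

If $p\ge2$, then $D=d+1-2/p$. Probes occur only when $\delta_*<\delta\le w^{p/2}$, and then $w^{1-p/2}\le\delta_*^{2/p-1}$. By (4) and (8), the probes of one level take time

$$
\tilde O\big(Lw^{1-p/2}\eta^{-d-2}/\theta\big)=\tilde O(L\varepsilon^{-D-2}/\theta).
$$

Finally, (5) gives $w\le(2\delta)^{2/p}$. Since $2/p\le d$, the surveys of one level take time

$$
\tilde O\big(\delta^{-d}Lw/(\theta\eta^2)\big)=\tilde O\big(L\delta_*^{2/p-d}\eta^{-2}/\theta\big)=\tilde O(L\varepsilon^{-D-1}/\theta).
$$

Summing over the $\tilde O(1)$ levels and boxes completes the proof. ∎

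### B.2 Proof of Theorem 4.2

By Lemma 3.4, it suffices to bound $\mathbb E\sum_t r(z_t)$. Since $r\ge0$, we may let every call to Estimate run to completion.

**Step 1: Failures.** There are $O(\ln N)$ calls, so the probability that any of them fails is $O(N^{-2})$. We always have $\theta\ge1/c_0\ge\nu^*/(L+1)$, so each round costs at most $CL^2/\nu^*$. At most $N$ rounds are actually played. Failures therefore contribute $O(L/\nu^*)$. Assume from now on that no call fails.

**Step 2: The scale.** Initially $\theta\ge\nu^*$, and configurations outside $\mathcal A_\theta$ have $\nu<\theta/8$. If line 2 halves $\theta$, then $\nu^*\le\theta/2$, so the inequality $\theta\ge\nu^*$ is preserved.

When line 2 ends, either $\nu^*>3\theta/8$ or $\theta<2/c_0\le2\nu^*$. Thus $\nu^*\le\theta\le4\nu^*$, and $\mathcal A_\theta$ contains an optimal configuration. Line 2 takes time $\tilde O(L/\nu^*)$.

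**Step 3: Elimination.** An optimal configuration always survives line 4. Every survivor satisfies

$$
\nu\ge\nu^*-2\varepsilon\theta\ge(1-8\varepsilon)\nu^*.
$$

Hence every probe in the phase with accuracy $\varepsilon$ has $r=c(1-\nu/\nu^*)\le16\varepsilon c$. In the first phase this is just $r\le c$. Surveys also have $r\le c$. By Proposition 4.1, the phase contributes $\tilde O(L\varepsilon^{-D-1}/\nu^*)$.

Let $\varepsilon$ now denote the final accuracy. Every later round has $r\le16\varepsilon\mu/\nu^*$, and these rounds contribute at most $16\varepsilon(N+L)/\nu^*$ in expectation. Altogether,

$$
\nu^*\,\mathrm{WTReg}\le\tilde O(L\varepsilon^{-D-1})+32\varepsilon N .
$$

Since $\varepsilon\asymp(L/N)^{1/(D+2)}$, the theorem follows. ∎

### B.3 Proof of Theorem 5.1

Let $T=\lfloor N/(L+1)\rfloor$. Every run lasts at least $T$ rounds. The following testing lemma is proved in Appendix C.

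**Lemma B.3.** Consider instances $0,1,\dots,M$, where $M\ge16$, with a common cost satisfying $L/8\le c\le2L$. Let $\mathrm{KL}_\ell(z)$ be the divergence of one round's feedback at $z$, from instance $0$ to instance $\ell$. Suppose there are disjoint sets $Z_1,\dots,Z_M$ of configurations, and numbers $\varepsilon,I>0$ and $\beta\in(0,1]$, such that:

- (a) $\nu_0^*\ge1/2$. For each $\ell\ge1$, we have $\mu_\ell\le c$ outside $Z_\ell$, and $\mu_\ell\ge c+\beta L\varepsilon$ at some configuration.
- (b) $\sum_\ell\mathrm{KL}_\ell(z)\le I\,(1+r_0(z)/(L\varepsilon))$ for every $z$.
- (c) $TI\le M/32$.

Then every algorithm has $\nu^*\,\mathrm{WTReg}\ge\beta\varepsilon LT/64-L$ on one of these instances.

In each case below, $h$ is a small power of two and $\varepsilon\in\{h,h^2\}$. We construct instances satisfying (a) and (b) with

$$
\beta\gtrsim1,\qquad I/M\lesssim\varepsilon^{D+2},\qquad M\to\infty\text{ as }h\to0.\tag{9}
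$$

Choose the largest $h$ for which $T\varepsilon^{D+2}$ is below a sufficiently small constant. Then (c) holds and $\varepsilon\asymp T^{-1/(D+2)}$. For large $N/L$, Lemma B.3 gives the theorem.

To *rescale* parameter $i$, divide it by $\lceil hK_i\rceil/h$. Since $K_i\ge1/h$, the rescaled levels lie in $[0,1]$ and include all multiples of $h$ in $[0,1/2]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has support in $(-1,1)$. In this section, $U$ is uniform on $[0,1]$.

**Case 1: $d=p=1$.** Let $y$ be the rescaled drafter parameter, and put $s=1+y$ and $a=u/K_2$. With $\xi\sim\mathrm{Bernoulli}(q(y))$ independent of $U$, set

$$
Y(u)=1+L\xi\,\mathbf 1\{U\le\sqrt a\},\qquad c=1+L(1+sa)/8 .
$$

The base instance has $q_0=\sqrt s/4$. Then $c-\mu_0=L(1-\sqrt{sa})^2/8$ and $\nu_0^*=1$.

For each $y_\ell\in2h\mathbb Z\cap[0,1/2]$, define

$$
q_\ell(y)=q_0(y)+\kappa h^2\psi((y-y_\ell)/h),\qquad Z_\ell=\{|y-y_\ell|<h\}.\tag{10}
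$$

We have $q_0'\gtrsim1$ and $-q_0''\gtrsim1$. So $q_\ell$ is increasing and concave for a small constant $\kappa$, and Assumptions 3.1–3.3 hold.

At $y_\ell$, take the level $a$ nearest to $1/s$. By the assumption on $K_2$,

$$
\mu_\ell-c\ge L\big(\kappa h^2/2-1/(8K_2^2)\big)\ge L\kappa h^2/4 .
$$

At any configuration, at most one alternative changes the law of $\xi$, and the divergence is $O(h^4)$. With $\varepsilon=h^2$, we obtain $I\lesssim\varepsilon^2$ and $M\gtrsim\varepsilon^{-1/2}$. This gives (9).

**Case 2: $p\ge2$.** Rescale all parameters to $(y,v)$. Put $\varepsilon=h$, and let $w$ be the power of two with $h^{2/p}\le w<2h^{2/p}$. Define

$$
t=\sum_iy_i,\qquad s=t+\sum_iv_i-\frac n4,\qquad G=\frac14+\frac{t+\sum_iv_i}{4n},\qquad c=1+LG .
$$

*Sites.* Take all points $v^\circ\in(8w\mathbb Z)^p$ with $|v_i^\circ-1/4|\le1/(16p)$ for every $i$. There are $\asymp w^{-p}$ of them. Group them by the pair $(v_1^\circ,\sum_iv_i^\circ)$, so that each group has $O(w^{2-p})$ members. Within each group, add the offsets $0,2h,\dots,2w-2h$ cyclically to the last coordinate.

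Call the resulting points $v_e$, and set $t_e=n/4-\sum_iv_{e,i}$. The points $v_e$ are $6w$-separated in the maximum norm. Moreover, $t_e\in2h\mathbb Z$ and $|t_e-d/4|\le1/8$. The value $t_e$ determines both $\sum_iv_i^\circ$ and the offset. Using $h^2\le w^p$, we obtain

$$
\#\{e:(t_e,v_{e,1})\text{ takes a given value}\}\lesssim1+w^{2-p}h/w\lesssim w/h.\tag{11}
$$

*The base mean.* Let $\rho_\gamma(s)=\sqrt{\gamma^2+s^2}-\gamma$. This function is convex, with $0\le\rho_\gamma(s)\le|s|$ and $|\rho_\gamma'|\le1$. It satisfies $\rho_\gamma''(s)\gtrsim1/\gamma$ for $|s|\lesssim\gamma$, and $\rho_\gamma(s)\gtrsim|s|$ for $|s|\ge\gamma$.

Put $\chi=\psi\cdot(1-\rho_{h/w})$. Then $0\le\chi\le\chi(0)=1$, $|\chi'|\le C$ and $\chi''\le C$. On $[-h/(2w),h/(2w)]$ we have $-\chi''\gtrsim w/h$. Define

$$
\Pi_e=w\,\chi\Big(\frac{t-t_e}w\Big)\prod_i\psi\Big(\frac{v_i-v_{e,i}}w\Big),\qquad
F_0=G-\frac{\rho_w(s)}{8n}+\kappa\Big(\sum_e\Pi_e-w\Big).
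$$

The supports of the $\Pi_e$ are disjoint. Hence

$$
G-F_0\ge\rho_w(s)/(8n),\qquad F_0=G\ \text{ whenever }(t,v)=(t_e,v_e).\tag{12}
$$

On the support of $\Pi_e$ we have $|s|\le(p+1)w$. There, the first derivatives of $\Pi_e$ are $O(1)$ and its pure second derivatives are at most $C/w$. For a small constant $\kappa$, the following therefore hold.

- $F_0$ is separately concave, takes values in $[1/8,1/2]$, and has all first derivatives at least $1/(16n)$.
- On the *core* $\{|t-t_e|\le h/2,\ \|v-v_e\|_\infty\le w/2\}$, we have $-\partial_{y_i}^2F_0\gtrsim1/h$ and $-\partial_{v_i}^2F_0\gtrsim1/w$.

*The instances.* An alternative $\ell$ consists of a site $e$ and a point $y_\ell\in(2h\mathbb Z)^d\cap[0,1/2]^d$ whose coordinates sum to $t_e$. Thus $M\gtrsim w^{-p}h^{1-d}\gtrsim h^{-1-d}$. Put

$$
B_\ell(y)=\prod_i\psi\big(2d(y_i-y_{\ell,i})/h\big),\qquad V_e(v)=\prod_i\psi\big(2(v_i-v_{e,i})/w\big).
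$$

The sets $Z_\ell=\{B_\ell V_e>0\}$ are disjoint, and each lies in the core of its site. With signs $\xi_e\in\{-1,1\}$ independent of each other and of $U$, define

$$
Y(u)=1+L\,\mathbf 1\Big\{U\le F_0(y,v)+\kappa'w\sum_e\xi_eV_e(v)\Big\}.
$$

For a small constant $\kappa'$, the threshold lies in $[0,1]$ and increases in $v$. So Assumption 3.1 holds.

In instance $0$, all signs are unbiased. Instance $\ell$ changes only the sign of its own site, giving it mean $hB_\ell(y)/(2w)$. Hence

$$
\mu_0=1+LF_0,\qquad \mu_\ell=\mu_0+L\kappa'hB_\ell V_e/2 .
$$

The function $\kappa'hB_\ell V_e$ has first derivatives $O(\kappa')$. Its pure second derivatives are $O(\kappa'/h)$ in $y$ and $O(\kappa'/w)$ in $v$. For small $\kappa'$, the bounds on the core absorb these terms, so Assumption 3.2 holds. By (12), $\nu_0^*=1$ and (a) holds with $\beta=\kappa'/2$.

*Information.* The function $Y$ depends on $\xi_e$ only if $|U-F_0(y,v_e)|\le Cw$. Reveal $U$ and all other signs, and reveal $\xi_e$ on this event. Data processing gives

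$$
\mathrm{KL}_\ell(y,v)\lesssim w\,(h/w)^2=h^2/w .
$$

Moreover, $\mathrm{KL}_\ell(y,v)=0$ unless $B_\ell(y)>0$ and $v_i\ge v_{e,i}-w/2$ for all $i$. We count the alternatives that meet both conditions.

The first condition determines $y_\ell$, hence $t_e$, and gives $|t-t_e|\le h/2$. Since $\sum_i(v_i-v_{e,i})=s-(t-t_e)$, the second then gives $\|v-v_e\|_\infty\le|s|+pw$.

If $|s|\le w$, only $O(1)$ sites qualify. If $|s|>w$, then $v_{e,1}$ has $O(|s|/w)$ possible values, so by (11) only $O(|s|/h)$ sites qualify. In the latter case, (12) gives $r_0=L(G-F_0)\gtrsim L|s|$.

Thus (b) holds with $I\lesssim h^2/w$. Consequently $I/M\lesssim h^{d+3-2/p}$, which gives (9).

**Case 3: $d\ge2$ and $p\le1$.** Let the budget parameter, if present, affect neither $Y$ nor $c$. Use the construction of Case 2 with no $v$-coordinates, with $n=d$ and $w=1/32$, and with the single site $t_e=d/4$. The verification of the assumptions and of (a) is unchanged.

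There are $M\gtrsim h^{1-d}$ alternatives. At each configuration, at most one has nonzero divergence, so $I\lesssim h^2$. With $\varepsilon=h$, we get $I/M\lesssim\varepsilon^{d+1}$, which gives (9). ∎

### B.4 Proof of Proposition 5.2

Rescale $x$ to $y$. Put $\lambda=1/L$, $a=u/L$ and $s=e^{-5}+\gamma y$, where $\gamma>0$ is a small absolute constant. Take

$$
c=L(1/8+sa),\qquad \alpha=1-\lambda/q(y).
$$

Then $\mu=\sum_{i=0}^u\alpha^i=L\,\Gamma(\lambda,q,a)$, where

$$
\Gamma(\lambda,q,a)=q\big(1-(1-\lambda/q)^{1+a/\lambda}\big).
$$

For $q>\lambda$, this is increasing and concave in $a$. It is also nondecreasing and concave in $q$, being the perspective of the concave function $\zeta\mapsto1-(1-\lambda\zeta)^{u+1}$, which vanishes at $0$. So Assumptions 3.1–3.3 hold whenever $q(y)$ is increasing and concave.

The function $\Gamma$ extends smoothly to $\lambda=0$, where it equals $q(1-e^{-a/q})$. Consider the tangency equations

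$$
\Gamma=1/8+sa,\qquad\partial_a\Gamma=s .
$$

Put $\omega=1-s+s\ln s$. At $\lambda=0$, they are solved by $q=1/(8\omega)$ and $a=q\ln(1/s)$. The Jacobian determinant in $(q,a)$ is $-\omega s/q\ne0$. At $s=e^{-5}$, we have $0.6<a<0.7$ and

$$
\frac{dq}{ds}=\frac5{8\omega^2}>0,\qquad\frac{d^2q}{ds^2}=\frac{50-(e^5-6)}{8\omega^3}<0 .
$$

Apply the implicit function theorem. For small $\gamma$ and all large $L$, it gives solutions $q_0(y)\asymp1$ and $a_0(y)\in[1/2,3/4]$. Uniformly in $L$, we have $q_0'\gtrsim1$ and $-q_0''\gtrsim1$, and $\partial_q\Gamma\gtrsim1$ near these solutions.

Tangency and concavity in $a$ imply $\mu_0\le c$ everywhere. Rounding $a_0(y)$ to a multiple of $1/L$ gives $(c-\mu_0)/L=O(L^{-2})$. In particular, $\nu_0^*\ge1/2$.

Define the alternatives by (10), and choose $h\asymp T^{-1/5}$ as in Case 1. At $y_\ell$, the bump increases $\mu/L$ by $\gtrsim h^2$. The condition $N\le L^6/C$ makes $hL$ as large as needed, so this gain dominates the rounding loss. Thus (a) holds with $\varepsilon=h^2$ and $\beta\gtrsim1$.

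A round is a function of $L$ independent acceptance coins. Their rejection probabilities are $\asymp1/L$, and differ between the base instance and an alternative by $O(h^2/L)$. Each coin therefore contributes divergence $O(h^4/L)$. At most one alternative matters at any configuration, so $I\lesssim h^4$. As $M\gtrsim1/h$, Lemma B.3 completes the proof. ∎

## Appendix C Technical Lemmas

### C.1 Proof of Lemma B.1

In one dimension, rescale so that $Q^+=[0,2k+1]$ and $Q\subseteq[k,k+1]$. For $y,y'\in Q$, the point $y'$ is a convex combination of $y$ and an endpoint of $Q^+$, with weight at least $k/(k+1)$ on $y$. Hence $g(y')\ge kg(y)/(k+1)$. Apply this to one coordinate at a time. ∎

### C.2 Proof of Lemma B.2

Start from the uniform partition whose side is the largest power of two not exceeding $1/(2k)$. It has at most $(4k)^d$ cubes. For these cubes and all their subcubes, $Q^+\subseteq[1/2,5/2]^d$. In that region, all one-sided partial derivatives of $g$ lie in $[-2,2]$.

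Jensen's inequality, applied in each coordinate, gives $g-b_Q\ge0$ on $Q^+$. A nonnegative concave function on an interval is at most twice its value at the midpoint. Hence, with $y_Q$ the center of $Q$,

$$
0\le g-b_Q\le e(Q):=2^d\big(g(y_Q)-b_Q(y_Q)\big)\quad\text{on }Q^+.
$$

Recursively split every cube with $e(Q)>\eta$ into its $2^d$ children. This ensures part 1.

Let $Q$ have side $\delta$, and put $h=(2k+1)\delta/2$. Replace the coordinates of $y_Q$, one at a time, by the two corner values. This writes $g(y_Q)-b_Q(y_Q)$ as a sum over the $d$ directions of averages of terms

$$
\phi(t)-\frac{\phi(t-h)+\phi(t+h)}2\le\frac h2\big(\phi'_+(t-h)-\phi'_+(t+h)\big),
$$

where $\phi$ is the restriction of $g$ to a coordinate line. Each term is at most $(2k+1)\delta$. So $e(Q)\le2^dd(2k+1)\delta$, and cubes of side $\delta_*$ are never split.

Now sum corresponding terms along a row of cubes of side $\delta$. The right-hand sides form at most $2k+1$ telescoping sums, with total at most $(2k+1)^2\delta$. There are $\delta^{1-d}$ rows in each direction, so

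$$
\sum_{Q\text{ of side }\delta}e(Q)\le Ck^2\delta^{2-d}.
$$

At most $\min\{\delta^{-d},Ck^2\delta^{2-d}/\eta\}$ cubes of side $\delta$ are therefore split. For $d=1$, this is $\tilde O(\eta^{-1/2})$. For $d\ge2$, it is $\tilde O(\eta^{1-d})$, since $\delta\ge\delta_*$. Summing over the $\tilde O(1)$ scales proves part 2.

The same count is also $\tilde O(\delta\eta^{-d})$, because $\delta^{1-d}\le\delta_*^{1-d}$. A final cube of side less than $\delta$ is either an initial cube or a child of a split cube of side at most $\delta$. Since $\delta\eta^{-d}\gtrsim1/k$, the initial cubes are absorbed in the bound. This proves part 3. ∎

### C.3 Proof of Lemma B.3

If $\mathbb E_0\sum_{t\le T}r_0(z_t)\ge L\varepsilon T$, then instance $0$ has the required regret by Lemma 3.4.

Otherwise, let $\mathbb P_\ell$ be the law of the first $T$ rounds in instance $\ell$. By Lemma D.2, (b) and (c),

$$
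\sum_\ell\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le2TI\le M/16 .
$$

Let $\mathcal E_\ell$ be the event that more than $T/2$ of these rounds are played in $Z_\ell$. These events are disjoint. Hence some $\ell$ satisfies

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)+\mathbb P_0(\mathcal E_\ell)\le\frac1{16}+\frac1M\le\frac18 .
$$

Pinsker's inequality gives $\mathbb P_\ell(\mathcal E_\ell)\le3/8$. In instance $\ell$, the expected number of rounds outside $Z_\ell$ is therefore at least $T/4$.

By (a) and $c\le2L$, we have $\nu_\ell^*\ge1+\beta\varepsilon/2$. Each round outside $Z_\ell$ thus has $\nu_\ell^*r_\ell\ge(\nu_\ell^*-1)c\ge\beta\varepsilon L/16$. Lemma 3.4 completes the proof. ∎

## Appendix D Supporting Lemmas

**Lemma D.1 (Bernstein's inequality).** Let $X_1,\dots,X_m$ be i.i.d. with values in $[0,b]$ and variance at most $V$. Their average differs from its mean by more than $\eta$ with probability at most $2\exp\big(-m\eta^2/(2V+2b\eta/3)\big)$.

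**Lemma D.2 (Lattimore and Szepesvári, 2020, Chapters 14 and 15).** For a fixed algorithm run for $T$ rounds on two stochastic instances,

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)=\mathbb E_0\sum_{t\le T}\mathrm{KL}_\ell(z_t).
$$

Moreover, every event $\mathcal E$ satisfies Pinsker's inequality, $|\mathbb P_0(\mathcal E)-\mathbb P_\ell(\mathcal E)|\le\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)/2}$.
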